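\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\Prob{\mathrm{Prob}}
\def\Tr{\mathop{\mathrm{Tr}}}
\def\pen{\mathrm{pen}}
\def\one{\mathbf{1}}
\newcommand{\wh}[1]{\widehat{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Limits of Structure-Blind Recovery with One-Sided Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-blind estimators denoise a signal by convolving the observations with a filter fitted to them by regularized least squares. We prove lower bounds for these estimators when the filter is one-sided, the noise is Gaussian of level $\sigma$, and the signal is recovered on a $d$-dimensional grid of $N$ points. On signals that have a small $\ell_1$-norm and a mildly concentrated spectrum, they do asymptotically no better than the zero estimate. This holds simultaneously for all convex regularizers that are symmetric in the moduli of the filter's Fourier coefficients, and for all tunings. As a consequence, their best worst-case $\ell_2$-loss on sums of $k\lesssim N^{1/(2d)}$ harmonic oscillations is $\sigma k^d$, up to a factor $N^{o(1)}$. They also miss the one-dimensional rate in the single-index model when $d\ge2$, the smoothness exceeds $1/2$, and the index spans at most one period of the link. If the filter is shorter than the grid by a polylogarithmic factor, then no one-sided filter, however chosen, improves on the $d$-dimensional rate in that model.
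\end{abstract}

\section{Introduction}
Let $x$ be an unknown complex signal on $\Z^d$, observed as
\begin{equation}\label{eq:model}
y_t=x_t+\sigma\zeta_t,\qquad t\in V:=\{-n,\dots,n\}^d,
\end{equation}
where $n\ge4$ and the real and imaginary parts of the $\zeta_t$ are independent $\mathcal N(0,1)$ variables. We wish to estimate $x$ on the window $W:=\{0,\dots,n\}^d$, which has $N:=(n+1)^d$ points. The estimates of interest are convolutions of the data with a \emph{one-sided filter} $\varphi\in\C^W$:
\[
[\varphi*y]_t=\sum_{\tau\in W}\varphi_\tau y_{t-\tau},\qquad t\in W.
\]

A good filter depends on the structure of $x$. Juditsky and Nemirovski~\cite{JN09,JN10} showed that one can learn it from the data without knowing that structure; see also~\cite{HJNO15}. Ostrovsky, Harchaoui, Juditsky and Nemirovski~\cite{OHJN16} proposed to fit $\varphi$ by least squares, with a constraint or a penalty on the normalized $\ell_1$-norm $\varrho(\varphi)$ of its Fourier transform. For $d=1$ and $x$ in a shift-invariant subspace of dimension $s$, they proved that the fitted filter matches the $\ell_2$-loss of any fixed filter $\varphi^o$ up to a term of order $\sigma\sqrt{s+\varrho(\varphi^o)\ln n}$. A squared penalty was analysed in~\cite{HJNO18}. Ostrovskii~\cite{Ost24} added an $\ell_\infty$-constraint and obtained a nearly minimax estimator for $d=1$ with two-sided filters. His guarantee for one-sided filters is weaker.

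Section~5 of~\cite{OHJN16} raises two questions about images. First, a sum of $k$ harmonic oscillations is reproduced by a filter with $\varrho=O(k^{2d})$ up to logarithms, and the authors regard this guarantee as conservative. Is it? Second, they suggest, with support from simulations, that their estimators might adapt to a hidden single-index structure. Do they attain the one-dimensional rate? We show that in the worst case both answers are negative. Our results are as follows.
\begin{itemize}
\item We describe a class of signals on which least-squares recovery does no better than the zero estimate. The result covers every symmetric convex regularizer in the Fourier domain, even one selected with knowledge of $x$ and $\zeta$ (Theorem~\ref{th:blind}).
\item For $k\le\sqrt n$ oscillations the order $k^{2d}$ is exact, and the estimators really incur the corresponding loss $\sigma k^d$, up to a factor $N^{o(1)}$ (Theorems~\ref{th:filters} and~\ref{th:sines}).
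\item In the single-index model of Section~\ref{sec:index}, with $d\ge2$ and smoothness $\beta>1/2$, all these estimators are polynomially slower than the one-dimensional rate (Theorem~\ref{th:index}).
\item In the same model, no one-sided filter of length at most $n/\ln^4n$ beats the $d$-dimensional rate, whatever rule is used to choose it (Theorem~\ref{th:short}).
\end{itemize}

Lower bounds that hold for every tuning are known in sparse regression, for the Lasso~\cite{DHL17} and for coordinate-separable penalties~\cite{ZWJ17}. They rest on specially built design matrices. Here the design is the convolution matrix of the noisy data, so we cannot choose it, and it is correlated with the response.

We use the following notation, adapted from~\cite{OHJN16}.

\paragraph{Norms}
We write $\|x\|_{n,p}$ for the $\ell_p$-norm of $x$ on $W$, and $\|x\|_{V,1}=\sum_{t\in V}|x_t|$. The scalar product is $\langle a,b\rangle=a^Hb$, and $\one=(1,\dots,1)\in\R^d$.

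\paragraph{Discrete Fourier transform}
Frequencies range over $G=(\Z/(n+1)\Z)^d$. The vectors
\[
\chi_j(t)=N^{-1/2}e^{-2\pi\imath\, j^Tt/(n+1)},\qquad t\in W,\quad j\in G,
\]
form an orthonormal basis of $\C^W$. We put $[Fx]_j=\langle\chi_j,x\rangle$, $\|x\|^*_{n,p}=\|Fx\|_p$, and $\varrho(\varphi)=\sqrt N\,\|\varphi\|_{n,1}^*$.

The dimension $d$ is fixed. Positive constants $c,C$ may change from line to line and depend only on $d$, and also on $\beta$ in the single-index results.

\section{Lower bound for least-squares recovery}\label{sec:blind}
Call a set $\Phi\subset\C^G$ \emph{symmetric} if it is preserved by permuting the coordinates and by multiplying each of them by a number of modulus one. We call $\wh x=\wh\varphi*y$ a \emph{least-squares recovery} if $\wh\varphi$ solves
\begin{equation}\label{eq:ls}
\min_{\varphi\in\C^W}\big\{\|y-\varphi*y\|_{n,2}:\ F\varphi\in\Phi\big\}
\end{equation}
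for some symmetric convex set $\Phi$. The set of all least-squares recoveries is denoted by $\mathcal L(y)$.

An $\ell_1$-ball gives the constrained recovery of~\cite{OHJN16}, and its intersection with an $\ell_\infty$-ball is the constraint of~\cite{Ost24}. Any symmetric convex penalty is covered as well, by taking for $\Phi$ the sublevel set that passes through the solution. This includes ridge, elastic net and sorted $\ell_1$ penalties, and the squared penalty of~\cite{HJNO18}. It also includes the \emph{penalized recovery} $\wh x_{\pen}$ of~\cite{OHJN16}, whose filter minimizes
\[
\|y-\varphi*y\|_{n,2}^2+\lambda\varrho(\varphi).
\]

\begin{theorem}\label{th:blind}
$1^o$. Let $0<\alpha\le1$ and $\lambda\ge\lambda_\alpha:=32\sigma^2\ln[6N/\alpha]$. If $\|x\|_{V,1}\le\sqrt{N\lambda/8}$, then $\wh x_\pen=0$ with probability at least $1-\alpha$.

\smallskip\noindent
$2^o$. Let $\epsilon>0$ and $n\ge n_0(d,\epsilon)$, and put $\delta_N=\exp(-c\ln^{2/3}N)$. Suppose that
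\begin{equation}\label{eq:cond}
\|x\|_{V,1}\le\sigma N^{1/2-\epsilon}\qquad\text{and}\qquad\|x\|^*_{n,1}\le N^{1/2-\epsilon}\|x\|_{n,2}.
\end{equation}
Then, with probability at least $1-\delta_N$,
\[
\|x-\wh x\|_{n,2}\ge(1-\delta_N)\|x\|_{n,2}\qquad\text{for all }\wh x\in\mathcal L(y).
\]
\end{theorem}
The proof is in Appendix~\ref{app:blind}. For $d=1$, part $1^o$ covers all the penalties allowed in~\cite[Theorem~3.1]{OHJN16}.

\paragraph{Which signals are lost}
The second condition in~\eqref{eq:cond} is mild, since every signal satisfies it with $\epsilon=0$. To interpret the first, take a signal spread evenly over $v$ points. Then $\|x\|_{n,2}^2$ may be as large as $\sigma^2N^{1-2\epsilon}/v$. Such a signal can stand far above the noise and still be lost. The next two sections show that highly structured signals can be concentrated in this way.

\section{Harmonic oscillations}\label{sec:sines}
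Let $\mathcal H_k$ be the set of signals $x_t=\sum_{l=1}^ka_le^{\imath\vartheta_l^Tt}$ with arbitrary $a_l\in\C$ and $\vartheta_l\in\R^d$. A filter \emph{reproduces} $x$ if $\varphi*x=x$.

\begin{theorem}\label{th:filters}
Let $1\le k\le\sqrt n$. Every $x\in\mathcal H_k$ is reproduced by some $\varphi\in\C^W$ with
\[
\max\big\{\varrho(\varphi),\,N\|\varphi\|_2^2\big\}\le Ck^{2d}.
\]
There is $x\in\mathcal H_k$ such that every $\varphi\in\C^W$ reproducing it satisfies
\[
\min\big\{\varrho(\varphi),\,N\|\varphi\|_2^2\big\}\ge ck^{2d}.
\]
\end{theorem}

The upper bound combines known tools: products of Hal\'asz polynomials, as in~\cite{Kos08,Erd17}, and the autoconvolution and tensorization of filters from~\cite{JN09}. For the lower bound, it is known that polynomials of degree $k$ can concentrate on a volume $k^{-2d}$ at a vertex of a cube; see, e.g.,~\cite{DP16}. We use the fact that a function of $\one^Tt$ alone achieves this, with only $O(k)$ frequencies. For $d=1$, the lower bound on $\|\varphi\|_2$ is in~\cite{Ost24}. The one on $\varrho(\varphi)$ is conjectured there, and is a discrete relative of~\cite[Theorem~2.7]{Erd17}.

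A lower bound for reproducing filters does not bound the loss of a fitted filter, which need not reproduce $x$ and may exploit the noise. Theorem~\ref{th:blind} supplies this step.

\begin{theorem}\label{th:sines}
Let $1\le k\le\sqrt n$.

\smallskip\noindent
$1^o$. If $\lambda\ge\lambda_\alpha$, there is $x\in\mathcal H_k$ such that $\|x-\wh x_\pen\|_{n,2}\ge ck^d\sqrt\lambda$ with probability at least $1-\alpha$. If $\lambda\ge C\sigma^2\ln^dN$, then for every $x\in\mathcal H_k$ one has $\|x-\wh x_\pen\|_{n,2}\le Ck^d\sqrt\lambda$ with probability at least $1-C/N$.

\smallskip\noindent
$2^o$. For $0<\epsilon<1$ and $n\ge n_0(d,\epsilon)$, there is $x\in\mathcal H_k$ such that, with probability at least $1-\delta_N$,
\[
\|x-\wh x\|_{n,2}\ge\sigma k^dN^{-\epsilon}\qquad\text{for all }\wh x\in\mathcal L(y).
\]
\end{theorem}
Both theorems are proved in Appendix~\ref{app:examples}.

\paragraph{Price of one-sidedness}
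If the frequencies are known, projection onto their span has loss of order $\sigma\sqrt k$. For $d=1$ this order is attainable up to logarithms with unknown frequencies~\cite{Ost24}. One-sided least squares has loss $\sigma k^d$ instead. In particular, the term $\sqrt{\varrho\lambda}$ in~\cite[Theorem~3.1]{OHJN16} is attained on signals that lie exactly in a shift-invariant subspace. For $d=2$, about $N^{1/4}$ oscillations suffice to force a loss $\sigma N^{1/2-\epsilon}$, almost that of the raw observations.

\section{Single-index model}\label{sec:index}
Fix $d\ge2$, $\beta>0$ and $\sigma>0$. Let $\mathcal I_\beta$ be the set of signals
\[
x_t=g\big(\theta^Tt/(2n)\big),\qquad\|\theta\|_1\le1,
\]
where $g$ is a smooth $1$-periodic function whose Fourier coefficients satisfy $\sum_q|2\pi q|^{2\beta}|g_q|^2\le1$. This is the model of~\cite[Section~5]{OHJN16}, with $\theta$ scaled so that the index spans at most one period on $V$.

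There are two benchmarks for the mean squared error $N^{-1}\|x-\wh x\|_{n,2}^2$. The one-dimensional rate $N^{-2\beta/(2\beta+1)}$ is the target of methods designed for this model~\cite{LS14}. The $d$-dimensional rate $N^{-2\beta/(2\beta+d)}$ is the classical rate for smooth functions with no further structure. Our examples all use $\theta=\one/(2d)$, so the difficulty is unrelated to finding the direction.

\begin{theorem}\label{th:index}
For $\epsilon>0$ and $n\ge n_0(d,\beta,\sigma,\epsilon)$, there is $x\in\mathcal I_\beta$ such that, with probability at least $1-\delta_N$,
\[
N^{-1}\|x-\wh x\|_{n,2}^2\ge N^{-\frac{2\beta+d-1}{2\beta+2d-1}-\epsilon}\qquad\text{for all }\wh x\in\mathcal L(y).
\]
\end{theorem}
The exponent $\frac{2\beta+d-1}{2\beta+2d-1}$ is smaller than $\frac{2\beta}{2\beta+1}$ exactly when $\beta>1/2$. For images it is $3/5$ rather than $2/3$ when $\beta=1$, and $5/7$ rather than $4/5$ when $\beta=2$.

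Some restriction on the choice of the filter is needed in this theorem. The square system $\varphi*y=x$ is almost surely solvable, so a filter chosen with knowledge of $x$ can have zero loss. For slightly shorter filters no restriction is needed, and the bound becomes stronger.

\begin{theorem}\label{th:short}
For $n\ge n_0(d,\beta,\sigma)$ there is $x\in\mathcal I_\beta$ with the following properties.

\smallskip\noindent
$1^o$. With probability at least $1-C/N$, all filters $\varphi$ supported on $\{0,\dots,m\}^d$, where $m=\lfloor n/\ln^4n\rfloor$, satisfy
\[
N^{-1}\|x-\varphi*y\|_{n,2}^2\ge c\,(\sigma^2/N)^{\frac{2\beta}{2\beta+d}}.
\]
$2^o$. The same lower bound holds in expectation for every nonrandom $\varphi\in\C^W$.
\end{theorem}
By part $2^o$, the linear oracle itself has at best the $d$-dimensional rate. No sharpening of an oracle inequality against one-sided filters can therefore establish dimension reduction. The proofs are in Appendix~\ref{app:examples}.

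\section{Discussion}
Both theorems of Section~\ref{sec:index} come from one geometric fact. A ridge of width $H$ across the middle of the grid, orthogonal to $\one$, contains about $Hn^{d-1}$ points. Averaging along it is what produces the one-dimensional rate. A one-sided filter applied at a point of the ridge meets only $O(H^d)$ of these points, as many as for an isolated bump. Theorem~\ref{th:short} uses such an interior ridge. Theorems~\ref{th:sines} and~\ref{th:index} move the ridge to the last corner of the window, where its total volume is $O(H^d)$.

The argument does not apply to two-sided filters, which can average along the ridge. For $d=1$, comparing Theorem~\ref{th:sines} with the multiscale two-sided estimator of~\cite{Ost24} shows a polynomial gap between the two designs.

Our bounds concern the worst case, and do not conflict with the simulations in~\cite{OHJN16} on randomly drawn signals. Part $2^o$ of Theorem~\ref{th:blind} is asymptotic, and we have not tried to make $n_0$ small; part $1^o$ is explicit. We do not claim that the exponent in Theorem~\ref{th:index} is exact.

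\section{Conclusion}
For least-squares recovery with one-sided filters, the dependence $k^d$ on the number of oscillations cannot be improved by any symmetric convex regularizer or tuning rule. For $d\ge2$ and $\beta>1/2$, these estimators also fall short of the one-dimensional rate on $\mathcal I_\beta$. Their exact rate on this class remains open.

\begin{thebibliography}{99}
\bibitem{DHL17} A.~Dalalyan, M.~Hebiri, and J.~Lederer. On the prediction performance of the Lasso. \emph{Bernoulli}, 23, 2017.
\bibitem{DP16} Z.~Ditzian and A.~Prymak. On Nikol'skii inequalities for domains in $\R^d$. \emph{Constr. Approx.}, 44, 2016.
\bibitem{Erd17} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.
\bibitem{HJNO15} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski, and D.~Ostrovsky. Adaptive recovery of signals by convex optimization. In \emph{COLT}, pages 929--955, 2015.
\bibitem{HJNO18} Z.~Harchaoui, A.~Juditsky, A.~Nemirovski, and D.~Ostrovskii. Adaptive denoising of signals with local shift-invariant structure. arXiv:1806.04028, 2018.
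\bibitem{JN09} A.~Juditsky and A.~Nemirovski. Nonparametric denoising of signals with unknown local structure, I: Oracle inequalities. \emph{Appl. Comput. Harmon. Anal.}, 27, 2009.
\bibitem{JN10} A.~Juditsky and A.~Nemirovski. Nonparametric denoising of signals of unknown local structure, II. \emph{Appl. Comput. Harmon. Anal.}, 29, 2010.
\bibitem{Kos08} G.~K\'os. Two Tur\'an type inequalities. \emph{Acta Math. Hungar.}, 119, 2008.
\bibitem{LM00} B.~Laurent and P.~Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.
\bibitem{LS14} O.~Lepski and N.~Serdyukova. Adaptive estimation under single-index constraint in a regression model. \emph{Ann. Statist.}, 42, 2014.
\bibitem{Ost24} D.~Ostrovskii. Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383, 2024; revised 2026.
\bibitem{OHJN16} D.~Ostrovsky, Z.~Harchaoui, A.~Juditsky, and A.~Nemirovski. Structure-blind signal recovery. In \emph{NIPS}, pages 4817--4825, 2016. arXiv:1607.05712.
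\bibitem{ZWJ17} Y.~Zhang, M.~Wainwright, and M.~Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.
\end{thebibliography}

\appendix

\section{Preliminaries}
We write $\ell=\ln N$. The symbol $\|\cdot\|$ means $\|\cdot\|_{n,2}$ for signals and the spectral norm for matrices.

\paragraph{Convolution matrices}
The cube $V'=\{-n-1,\dots,n\}^d$ is a disjoint union of $2^d$ translates of $W$. We extend $\zeta$ from $V$ to $V'$ by independent dummy variables, and extend $x$ and vectors on $W$ by zero. Define square matrices $E_j$ on $\C^{V'}$ by
\[
[E_jv]_t=N^{-1/2}\sum_{\tau\in W}\chi_j(\tau)v_{t-\tau}\quad(t\in W),\qquad[E_jv]_t=0\quad(t\notin W).
\]
Every row and column of $E_j$ has at most $N$ nonzero entries, each of modulus $1/N$. Moreover, $\|E_j\|_F=\Tr E_j=1$. Let $A$ be the matrix with columns $E_jy$, $j\in G$. Then
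\[
\varphi*y=Af\quad\text{and}\quad\varrho(\varphi)=\|f\|_1,\qquad\text{where }f=\sqrt NF\varphi.
\]
Note that $A^Hv$ depends only on the restriction of $v$ to $W$.

\paragraph{Spectral leakage}
For $j\in G$, let $|j_i|$ be the distance from $j_i$ to $0$ modulo $n+1$. Put $|j|=\max_i|j_i|$ and $\omega(j)=\prod_i(1+|j_i|)^{-1}$. Then
\begin{equation}\label{eq:omega}
\sum_j\omega(j)\le C\ell^d,\qquad\sum_{|j|>L}\omega(j)^2\le C/L\quad(L\ge1).
\end{equation}
Summing geometric progressions shows that, for any box $Q\subset\Z^d$ with at most $n+1$ points on each side,
\begin{equation}\label{eq:geom}
\Big|N^{-1}\sum_{t\in Q}e^{2\pi\imath\,j^Tt/(n+1)}\Big|\le\omega(j).
\end{equation}
The copies of the vectors $\chi_q$ on the $2^d$ translates of $W$ form an orthonormal basis of $\C^{V'}$. If $\chi$ is a vector of this basis with frequency $q$, then~\eqref{eq:geom} gives
\begin{equation}\label{eq:leak}
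\|E_j\chi\|_\infty,\ \|E_j^H\chi\|_\infty\le N^{-1/2}\omega(j-q),\qquad\|E_j\chi\|_2,\ \|E_j^H\chi\|_2\le C\omega(j-q).
\end{equation}

\paragraph{Deviation bounds}
For a nonrandom vector $a$, a nonrandom square matrix $M$, and $u\ge1$,
\begin{align}
\Prob\big\{|\langle a,\zeta\rangle|>\sqrt{2u}\,\|a\|_2\big\}&\le e^{-u},\label{eq:lin}\\
\Prob\big\{|\zeta^HM\zeta-2\Tr M|>5u\|M\|_F\big\}&\le4e^{-u}.\label{eq:quad}
\end{align}
The first is the tail of an exponential variable. For Hermitian $M$, the quantity $\zeta^HM\zeta-2\Tr M$ exceeds $2(u+\sqrt{2u})\|M\|_F$ with probability at most $e^{-u}$; see~\cite[Lemma~1]{LM00} and~\cite[Appendix~A]{OHJN16}. To get~\eqref{eq:quad}, write $M=M_1+\imath M_2$ with Hermitian $M_1,M_2$, apply this to $\pm M_1$ and $\pm M_2$, and use $\|M\|_F^2=\|M_1\|_F^2+\|M_2\|_F^2$.

\paragraph{Optimality condition}
The next lemma is the only place where the set $\Phi$ enters. It is a standard use of weak majorization.

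\begin{lemma}\label{lem:major}
Let $\wh x\in\mathcal L(y)$, $r=y-\wh x$ on $W$, and $r'\in\C^W$. Put $s_j=|[A^Hr]_j|$ and $s_j'=|[A^Hr']_j|$. If
\begin{equation}\label{eq:major}
\sum_j(s_j'-\mu)_+\le\sum_j(s_j-\mu)_+\qquad\text{for all }\mu\ge0,
\end{equation}
then $\Re\langle r'-r,\wh x\rangle\le0$.
\end{lemma}
\begin{proof}
Write $\wh x=A\wh f$, and let $\downarrow$ denote decreasing rearrangement. Optimality in~\eqref{eq:ls} gives $\Re\langle A^Hr,f\rangle\le\Re\langle r,\wh x\rangle$ for every feasible $f$. Permuting the coordinates of $\wh f$ and adjusting their phases, we obtain $\sum_is_i^\downarrow|\wh f|_i^\downarrow\le\Re\langle r,\wh x\rangle$.

The sum of the $i$ largest entries of $s$ equals $\min_{\mu\ge0}[i\mu+\sum_j(s_j-\mu)_+]$. By~\eqref{eq:major}, it is at least the corresponding sum for $s'$. Summation by parts now gives
$\Re\langle r',\wh x\rangle\le\sum_i(s')_i^{\downarrow}|\wh f|_i^\downarrow\le\sum_is_i^\downarrow|\wh f|_i^\downarrow$.
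\end{proof}

\section{Proof of Theorem~\ref{th:blind}}\label{app:blind}
By rescaling we may assume that $\sigma=1$.

\subsection{Proof idea}
The fit is driven by the correlations $A^Hy$, which a signal of small $\ell_1$-norm hardly changes. A large penalty dominates all of them, and part $1^o$ follows.

Under weaker regularization the filter also fits noise peaks, and we cannot describe it explicitly. We instead add a large multiple $Kx$ to the residual and then repair the correlations so that~\eqref{eq:major} holds. The large correlations sit on a sparse set of frequencies, and we repair them by damping the spectrum of the noise near that set. The others are repaired by shrinking the whole residual slightly. Both corrections have norm $o(K\|x\|)$, so Lemma~\ref{lem:major} forces $\wh x$ to have almost no positive correlation with $x$.

\subsection{Proof of part $1^o$}
Since $\|y-Af\|^2+\lambda\|f\|_1\ge\|y\|^2+(\lambda-2\|A^Hy\|_\infty)\|f\|_1$, it suffices to show that $\|A^Hy\|_\infty<\lambda/2$. We have
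\[
[A^Hy]_j=\langle E_j\zeta,\zeta\rangle+\langle E_jx,\zeta\rangle+\langle\zeta,E_j^Hx\rangle+\langle E_jx,x\rangle.
\]
Let $B=\|x\|_{V,1}/\sqrt N$. Then $\|E_jx\|_2\le B$, $\|E_j^Hx\|_2\le B$ and $|\langle E_jx,x\rangle|\le B^2$. Take $u=\ln[6N/\alpha]>2$. By~\eqref{eq:lin} and~\eqref{eq:quad}, with probability at least $1-\alpha$,
\[
\|A^Hy\|_\infty\le2+5u+2B\sqrt{2u}+B^2\le2+7u+2B^2<8u+2B^2\le\lambda/2.\qquad\square
\]

\subsection{Typical realizations of the noise}
From now on~\eqref{eq:cond} holds and $n$ is large in terms of $d$ and $\epsilon$. Note that $\|x\|\le N^{1/2-\epsilon}$. Put
\[
\Lambda=\ell^{2/3},\qquad L=\lceil\ell^2\rceil,\qquad\kappa(j)=\prod_i\frac{(1-|j_i|/L)_+}{L},\qquad\Omega(j)=\prod_i\frac1{L+|j_i|}.
\]
Thus $e^{c\Lambda}$ grows faster than every power of $\ell$, while $e^{C\Lambda}=N^{o(1)}$. The kernel $\kappa$ sums to one over $G$. Checking one coordinate at a time gives
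\begin{equation}\label{eq:kernels}
\kappa\le2^d\Omega,\qquad\kappa*\omega\le C(\ln L)^d\Omega,\qquad\Omega(j-q)\le2^d\Omega(p-q)\ \text{ if }|j-p|\le L.
\end{equation}
For the middle inequality, note that $\sum_{|q_i|<L}(1+|j_i-q_i|)^{-1}$ is always at most $C\ln L$, and is at most $CL/|j_i|$ when $|j_i|>2L$. Finally, define
\[
z_q=\langle\chi_q,\zeta\rangle,\qquad\gamma=A^H\zeta,\qquad b=A^Hx,\qquad w_p=\sum_q\kappa(q-p)z_q\chi_q.
\]

\begin{lemma}\label{lem:good}
With probability at least $1-e^{-c\Lambda}$ there is a set $J\subset G$, with neighbourhood $J^+=\{p:|p-j|\le L\text{ for some }j\in J\}$, such that the following hold for all $j,p,q\in G$:
\begin{itemize}
\item[(a)] $|z_q|\le C\sqrt\ell$, $\ \|A\|\le C\sqrt\ell$, and $|[A^H\chi_q]_j|\le C\sqrt\ell\,\omega(j-q)$;
\item[(b)] $|\gamma_j|\le2\Lambda$ if $j\notin J$, and at least $Ne^{-C\Lambda}$ entries of $\gamma$ have modulus at least $10\Lambda$;
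\item[(c)] $\sum_{q\in J}|b_q|^2\le e^{-c\Lambda}\|x\|^2$ and $\sum_{q\in J^+}\Omega(j-q)\le C\ell^{1/3}$;
\item[(d)] $\big|[A^Hw_p]_j-\kappa(j-p)\gamma_j\big|\le\ell^{1/4}\Omega(j-p)$.
\end{itemize}
\end{lemma}

\begin{proof}
Unless stated otherwise, we apply~\eqref{eq:lin} and~\eqref{eq:quad} with $u=3\ell$ to at most $CN^2$ variables, which costs $C/N$ in probability.

\paragraph{(a)}
The bound on $z_q$ is~\eqref{eq:lin}. The norm of $A$ is $N^{-1/2}$ times that of the map $\varphi\mapsto\varphi*y$. The signal part of this map has norm at most $\|x\|_{V,1}\le\sqrt N$. Its noise part is a submatrix of a circulant on $(\Z/(2n+1)\Z)^d$ whose eigenvalues are distributed as $|V|^{1/2}\zeta_0$. This bounds $\|A\|$. The last claim follows from $[A^H\chi_q]_j=\langle x+\zeta,E_j^H\chi_q\rangle$ and~\eqref{eq:leak}.

We record a consequence. Let $\xi=\omega*|Fx|$, a nonrandom vector. Then
\begin{equation}\label{eq:b}
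|b_j|\le C\sqrt\ell\,\xi_j,\qquad\|\xi\|_\nu\le C\ell^d\|Fx\|_\nu\quad(\nu=1,2,\infty).
\end{equation}

\paragraph{(b)}
Let $P_j$ be the projector onto the basis vectors of $\C^{V'}$ whose frequency $q$ satisfies $|q-j|\le L$. Put
\[
D_j=E_j^H-P_jE_j^HP_j,\qquad\tilde\gamma_j=\zeta^HP_jE_j^HP_j\zeta+2\Tr D_j,\qquad J=\{j:|\tilde\gamma_j|>\Lambda\}.
\]
By~\eqref{eq:leak} and~\eqref{eq:omega},
\[
\|D_j\|_F^2\le\|E_j(I-P_j)\|_F^2+\|E_j^H(I-P_j)\|_F^2\le C/L.
\]
Also $|\langle E_jx,\zeta\rangle|\le N^{-\epsilon}\sum_q|z_q|\omega(j-q)\le1$. Since $\gamma_j-\tilde\gamma_j=\langle E_jx,\zeta\rangle+\zeta^HD_j\zeta-2\Tr D_j$, inequality~\eqref{eq:quad} gives $|\gamma_j-\tilde\gamma_j|\le C$ for all $j$. This proves the first claim.

For the second, fix all coordinates of $\zeta$ in the basis of $\C^{V'}$ except $z_j$. Then $\Re\tilde\gamma_j=a|z_j-z'|^2+a'$ for some $z'\in\C$ and $a'\in\R$, where
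\[
a=\langle E_j\chi_j,\chi_j\rangle=\Big(\frac{n+2}{2n+2}\Big)^d\ge2^{-d}.
\]
The values of $z_j$ for which $|\Re\tilde\gamma_j|<11\Lambda$ therefore fill an area of at most $22\pi2^d\Lambda$. On the centred disc of twice this area, the density of $z_j$ is at least $e^{-C\Lambda}$. Hence $\Prob\{|\tilde\gamma_j|\ge11\Lambda\}\ge e^{-C\Lambda}$.

We can choose $cN/L^d$ frequencies with disjoint $L$-neighbourhoods, and the corresponding $\tilde\gamma_j$ are independent. By Chebyshev's inequality, at least $Ne^{-C\Lambda}$ of them have modulus at least $11\Lambda$, except with probability $N^{-1+o(1)}$.

\paragraph{(c)}
We have $\E\tilde\gamma_j=2$ and $\|P_jE_j^HP_j\|_F\le1$, so $\Prob\{j\in J\}\le Ce^{-\Lambda/5}$ by~\eqref{eq:quad}. By Markov's inequality, $\sum_{q\in J}\xi_q^2\le e^{-\Lambda/10}\|\xi\|_2^2$ except with probability $Ce^{-\Lambda/10}$. Together with~\eqref{eq:b}, this gives the first claim.

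The event $\{q\in J^+\}$ has probability at most $e^{-\Lambda/6}$. It depends only on the coordinates of $\zeta$ whose frequencies are within $2L$ of $q$. Greedy colouring splits $G$ into at most $(8L+1)^d$ classes whose points are more than $4L$ apart, so these events are independent within a class. Fix $j$ and a class, and let $S$ be the sum of $L^d\Omega(j-q)$ over the points $q\in J^+$ of that class. The weights lie in $[0,1]$ and have total at most $\ell^C$. Therefore
\[
\E e^{\Lambda S/7}\le\exp\big(e^{-\Lambda/6}e^{\Lambda/7}\ell^C\big)\le2,\qquad\Prob\{S>21\ell/\Lambda\}\le2N^{-3}.
\]
Take a union bound over $j$ and the classes, and then sum over the classes. Since $\ell/\Lambda=\ell^{1/3}$, the second claim follows.

\paragraph{(d)}
Fix $j,p$ and put $\Delta_q=\kappa(q-p)-\kappa(j-p)$. The quantity to be bounded is
\[
\sum_q\Delta_qz_q\langle E_jx,\chi_q\rangle+\zeta^HM\zeta,\qquad M=\sum_q\Delta_qE_j^H\chi_q\chi_q^H.
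\]
By~\eqref{eq:leak} and~\eqref{eq:kernels}, the first sum has modulus at most $\ell^CN^{-\epsilon}\Omega(j-p)$. Since $\sum_q\chi_q^HE_j^H\chi_q=1$, we also have
\[
|\Tr M|\le C[\kappa*\omega](j-p)+\kappa(j-p)\le C(\ln L)^d\Omega(j-p).
\]
We claim that
\begin{equation}\label{eq:frob}
\|M\|_F^2\le C\sum_q\Delta_q^2\,\omega(j-q)^2\le CL^{-1}\Omega(j-p)^2.
\end{equation}
The first inequality follows from~\eqref{eq:leak}. For the second we distinguish two cases.

If $|j-p|\le2L$, we use $|\Delta_q|\le L^{-d}\sum_i\min\{1,|q_i-j_i|/L\}$. The sum is then at most $CL^{-2d-1}$, while $\Omega(j-p)\ge(3L)^{-d}$.

If $|j-p|>2L$, then $\Delta_q=\kappa(q-p)$ and the sum factors over the coordinates. The $i$th factor is at most $C(L+|j_i-p_i|)^{-2}$. It is at most $CL^{-1}(L+|j_i-p_i|)^{-2}$ when $|j_i-p_i|>2L$, which holds for some $i$. This proves~\eqref{eq:frob}.

Since $L\ge\ell^2$, inequality~\eqref{eq:quad} gives $|\zeta^HM\zeta|\le C(\ln L)^d\Omega(j-p)$. Claim (d) follows for large $n$.
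\end{proof}

\subsection{Proof of part $2^o$}
We work on the event of Lemma~\ref{lem:good}, and the rest of the argument is deterministic. All signals are restricted to $W$. Let $\wh x\in\mathcal L(y)$. We may assume $\|\wh x\|\le2\|x\|$, since otherwise $\|x-\wh x\|\ge\|x\|$. Put
\[
K=N^{\epsilon/2},\qquad r=y-\wh x,\qquad\wh b=A^H\wh x,\qquad s_j=|[A^Hr]_j|=|\gamma_j+b_j-\wh b_j|.
\]
We have $\|Fx\|_\infty\le N^{-\epsilon}$. Hence~\eqref{eq:cond}, \eqref{eq:b} and (a) give
\begin{equation}\label{eq:sizes}
K\|b\|_\infty\le1,\qquad K\|b\|_1\le\sqrt N\|x\|,\qquad\|\wh b\|_2\le C\sqrt\ell\,\|x\|.
\end{equation}

\paragraph{$1^o$. The local correction.}
Let $e_j=|\wh b_j|+2K|b_j|$ for $j\in J$, and $e_j=0$ otherwise. Then
\begin{equation}\label{eq:excess}
|\gamma_j|+K|b_j|\le s_j+e_j,\qquad j\in J.
\end{equation}
By (c) and~\eqref{eq:sizes}, $\|e\|_2\le Ke^{-c\Lambda}\|x\|$ and $\|e\|_1\le C\sqrt{N\ell}\,\|x\|$.

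For $p,q\in J^+$ put $\bar e_p=\max_{|j-p|\le L}e_j$ and $\Gamma_{pq}=2^d\ell^{1/4}\Omega(p-q)$. The matrix $\Gamma$ is symmetric with nonnegative entries. By (c), its row sums are at most $C\ell^{7/12}\le\Lambda/2$. The Neumann series therefore gives a nonnegative solution of
\[
\tilde v=\Lambda^{-1}(\bar e+\Gamma\tilde v),\qquad\text{with}\quad\|\tilde v\|_\nu\le2\Lambda^{-1}\|\bar e\|_\nu\le\ell^C\|e\|_\nu\quad(\nu=1,2).
\]
Let $v=\min\{\tilde v,1\}$ on $J^+$ and $v=0$ elsewhere. Define
\[
\psi=\kappa*v\in[0,1]^G,\qquad w=\sum_pv_pw_p=\sum_q\psi_qz_q\chi_q,\qquad r''=\zeta+Kx-w.
\]
By (a), $\|w\|\le C\sqrt\ell\,\|v\|_2$ and $\|A^Hw\|_1\le\ell^C\|v\|_1$. Since $r''-r=(K-1)x+\wh x-w$, we conclude that
\begin{equation}\label{eq:w}
\|w\|\le Ke^{-c\Lambda}\|x\|,\qquad D:=\|A^H(r''-r)\|_1\le\ell^C\sqrt N\,\|x\|.
\end{equation}

\paragraph{$2^o$. Large correlations.}
We claim that
\begin{equation}\label{eq:large}
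|[A^Hr'']_j|\le\max\{s_j,4\Lambda\}\qquad\text{for all }j\in G.
\end{equation}
Let $R_j=\ell^{1/4}\sum_q\Omega(j-q)v_q$. By (c), $R_j\le\Lambda/2$. By (d),
\[
|[A^Hr'']_j|\le(1-\psi_j)|\gamma_j|+K|b_j|+R_j.
\]
If $|\gamma_j|\le2\Lambda$ or $\psi_j=1$, the right-hand side is at most $4\Lambda$.

Otherwise $j\in J$ by (b). Every $p$ with $|p-j|\le L$ then lies in $J^+$ and satisfies $\bar e_p\ge e_j$. By~\eqref{eq:kernels} it also satisfies $[\Gamma\tilde v]_p\ge R_j$. Thus $v_p\ge\min\{1,(e_j+R_j)/\Lambda\}$. The number $\psi_j$ is an average of these $v_p$ and is less than one, so $\psi_j\ge(e_j+R_j)/\Lambda$. Consequently $\psi_j|\gamma_j|\ge e_j+R_j$, and~\eqref{eq:excess} bounds the right-hand side by $s_j$. This proves~\eqref{eq:large}.

\paragraph{$3^o$. The remaining correlations.}
Let $N_0$ be the number of $j$ with $s_j\ge8\Lambda$. By~\eqref{eq:sizes}, at most $C\ell N^{1-2\epsilon}$ entries of $\wh b$ exceed $\Lambda$ in modulus. Hence (b) gives $N_0\ge\frac12Ne^{-C\Lambda}$. Put
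\[
\eta=D/N_0\le e^{C\Lambda}\|x\|/\sqrt N\le1/2,\qquad r'=(1-\eta)r''.
\]
We check that $s_j'=|[A^Hr']_j|$ satisfies~\eqref{eq:major}. For $\mu\ge4\Lambda$ this holds term by term, by~\eqref{eq:large}. For $\mu<4\Lambda$, each of the $N_0$ frequencies has $(1-\eta)s_j\ge\mu$, and therefore
\[
\sum_j(s_j'-\mu)_+\le\sum_j\big((1-\eta)s_j-\mu\big)_++D\le\sum_j(s_j-\mu)_+-8\Lambda\eta N_0+D\le\sum_j(s_j-\mu)_+.
\]

\paragraph{$4^o$. Conclusion.}
We have $r'-r=(K-1)x+\wh x-w-\eta r''$. Lemma~\ref{lem:major} gives
\[
(K-1)\Re\langle x,\wh x\rangle\le\big(\|w\|+\eta\|r''\|\big)\|\wh x\|.
\]
By (a) and~\eqref{eq:w}, $\|r''\|\le C\sqrt{N\ell}$. Hence $\eta\|r''\|\le e^{C\Lambda}\|x\|\le Ke^{-c\Lambda}\|x\|$. It follows that $\Re\langle x,\wh x\rangle\le\delta_N\|x\|\|\wh x\|$, provided the constant in $\delta_N=e^{-c\Lambda}$ is small enough. Finally,
\[
\|x-\wh x\|^2\ge\|x\|^2-2\delta_N\|x\|\|\wh x\|+\|\wh x\|^2\ge(1-\delta_N^2)\|x\|^2.\qquad\square
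\]

\section{Proofs for Sections~\ref{sec:sines} and~\ref{sec:index}}\label{app:examples}

\subsection{Ridges at a corner}
\begin{lemma}\label{lem:corner}
Let $1\le H\le n$, and let $g:[0,2dn]\to[0,1]$ satisfy
\[
g(0)=1,\qquad|g'|\le C/H,\qquad g(u)\le C(1+u/H)^{-d-1}.
\]
Then the signal $x_t=g(dn-\one^Tt)$ satisfies
\[
\|x\|_{V,1}\le CH^d,\qquad\|x\|\ge cH^{d/2},\qquad\|x\|_{n,1}^*\le CH^{-1/6}\sqrt N\,\|x\|.
\]
\end{lemma}
\begin{proof}
At most $(u+1)^{d-1}$ points of $V$ have $dn-\one^Tt=u$, which gives the first bound. In the same way, the sum of $x_t$ over a slice of $V$ with fixed $t_1$ is at most $CH^{d-1}$. The second bound holds because $x_t\ge1/2$ when $n-t_i\le cH$ for all $i$.

Let $\nabla x$ be the cyclic difference of $x$ on $W$ along the first coordinate. The interior differences contribute at most $(C/H)\cdot2\|x\|_{V,1}$ to $\|\nabla x\|^2$, and those that wrap around contribute at most $CH^{d-1}$. Hence $\|\nabla x\|\le CH^{-1/2}\|x\|$. Moreover,
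\[
|[F\nabla x]_j|\ge\frac{4|j_1|}{n+1}\,|[Fx]_j|.
\]
At most $3NH^{-1/3}$ frequencies have $|j_1|\le(n+1)H^{-1/3}$. Applying the Cauchy--Schwarz inequality to these and to the others separately, we get
\[
\|Fx\|_1\le\sqrt{3N}H^{-1/6}\|x\|+\sqrt NH^{1/3}\|\nabla x\|\le CH^{-1/6}\sqrt N\,\|x\|.\qedhere
\]
\end{proof}
In particular, for large $n$ the second condition in~\eqref{eq:cond} holds whenever $H\ge N^{8\epsilon}$.

\paragraph{A ridge with few frequencies}
Let $1\le r\le\sqrt n$ be an integer, and let $T_r$ be the Chebyshev polynomial of degree $r$. The polynomial
\[
P(z)=\frac{1-T_r(1-2z)}{2r^2z}
\]
has degree $r-1$ and satisfies $P(\sin^2a)=\big(\frac{\sin ra}{r\sin a}\big)^2$. Thus $P(0)=1$ and $0\le P(z)\le\min\{1,1/(r^2z)\}$ on $[0,1]$. Markov's inequality for polynomials gives $|P'|\le2r^2$ there. Therefore
\[
g(u)=P\Big(\sin\frac u{2dn}\Big)^{d+1}
\]
satisfies the assumptions of Lemma~\ref{lem:corner} with $H=n/r^2$. Denote the resulting signal by $x^{(r)}$. It is a sum of at most $(2d+2)(r-1)+1$ oscillations, with frequencies that are integer multiples of $\one/(2dn)$. Hence
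\begin{equation}\label{eq:rk}
x^{(r)}\in\mathcal H_k\quad\text{for }r\le r_k:=\Big\lceil\frac k{2d+2}\Big\rceil,\qquad\text{and}\qquad\frac{\|x^{(r)}\|}{\|x^{(r)}\|_{V,1}}\ge\frac{cr^d}{\sqrt N}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:filters}}
Suppose that $\varphi$ reproduces $x=x^{(r_k)}$. At $t=n\one$ we have $[\varphi*x]_t=1$. Since $\|\varphi\|_\infty\le\varrho(\varphi)/N$ and $0\le x\le1$ on $V$, it follows that
\[
1\le\varrho(\varphi)\|x\|_{V,1}/N,\qquad1\le\|\varphi\|_2^2\,\|x\|^2\le\|\varphi\|_2^2\,\|x\|_{V,1}.
\]
Both lower bounds follow from $\|x\|_{V,1}\le CNk^{-2d}$.

For the upper bound we use Hal\'asz's lemma, recalled in~\cite[Section~1]{Erd17}. It states that for each $q\ge1$ there is a polynomial $h$ of degree at most $q$ with $h(0)=1$, $h(1)=0$, and $|h|\le e^{2/q}$ on the unit circle.

First let $d=1$. Take $q=\lfloor n/(2k)\rfloor\ge n/(4k)$ and set
\[
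\phi(z)=1-\prod_{l=1}^kh(e^{\imath\vartheta_l}z).
\]
This polynomial has degree at most $n/2$ and equals $1$ at each $e^{-\imath\vartheta_l}$, so its coefficients form a reproducing filter. On the unit circle $|1-\phi|\le e^{8k^2/n}\le e^8$. Since $\phi(0)=0$, Parseval's identity gives
\[
\|\phi\|_2^2\le e^{16k^2/n}-1\le Ck^2/n.
\]
The filter $\varphi=\phi*\phi$ also reproduces $x$. It satisfies $\varrho(\varphi)=(n+1)\|\phi\|_2^2$ and $\|\varphi\|_2\le(1+e^8)\|\phi\|_2$.

For general $d$, take the tensor product of such filters, one for each coordinate of the frequencies. Both $\varrho(\varphi)$ and $N\|\varphi\|_2^2$ are multiplicative under this product. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:sines}}
\paragraph{Lower bounds}
For $1^o$, scale $x^{(r_k)}$ so that $\|x\|_{V,1}=\sqrt{N\lambda/8}$. By~\eqref{eq:rk}, $\|x\|\ge ck^d\sqrt\lambda$. By Theorem~\ref{th:blind}, $\wh x_\pen=0$ with probability at least $1-\alpha$.

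For $2^o$, let $\epsilon'=\epsilon/(9d)$ and $r=\min\{r_k,\lfloor\sqrt nN^{-4\epsilon'}\rfloor\}$. For large $n$ we have $r\ge1$, $r\ge ckN^{-4\epsilon'}$ and $H=n/r^2\ge N^{8\epsilon'}$. Scale $x^{(r)}$ so that $\|x\|_{V,1}=\sigma N^{1/2-\epsilon'}$. Then~\eqref{eq:cond} holds with $\epsilon'$ in place of $\epsilon$, and
\[
\|x\|\ge c\sigma k^dN^{-(4d+1)\epsilon'}\ge2\sigma k^dN^{-\epsilon}.
\]
Part $2^o$ of Theorem~\ref{th:blind} gives the claim.

\paragraph{Upper bound}
We follow the argument of~\cite[Theorem~3.1]{OHJN16}, now in dimension $d$. Let $\sigma=1$, let $\varphi^o$ be the filter from Theorem~\ref{th:filters}, and put $x^o=\varphi^o*y$. Optimality of $\wh x=\wh\varphi*y$ gives
\[
\|x-\wh x\|^2+\lambda\varrho(\wh\varphi)\le\|x-x^o\|^2+\lambda\varrho(\varphi^o)+2\Re\langle\zeta,\wh x-x^o\rangle.
\]
Let $\Pi$ be the projector onto the span of the $k$ oscillations restricted to $W$. Since $(I-\Pi)E_jx=0$,
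\[
|\langle\zeta,\wh x-x^o\rangle|\le\|\Pi\zeta\|\,\|\wh x-x^o\|+\big(\varrho(\wh\varphi)+\varrho(\varphi^o)\big)\max_j|\zeta^H(I-\Pi)E_j\zeta|.
\]
The matrix $(I-\Pi)E_j$ has Frobenius norm at most one. Its trace is bounded in modulus by the nuclear norm of $E_j$, which is at most $\sum_q\|E_j^H\chi_q\|_2\le C\ell^d$. By~\eqref{eq:lin} and~\eqref{eq:quad}, with probability at least $1-C/N$ the maximum above is at most $C\ell^d$, and
\[
\|\Pi\zeta\|^2\le Ck\ell,\qquad\|x-x^o\|^2=\|\varphi^o*\zeta\|^2\le Ck^{2d}\ell.
\]
For $\lambda\ge C\ell^d$, the penalty on the left absorbs the term with $\varrho(\wh\varphi)$ on the right. What remains is
\[
\|x-\wh x\|^2\le Ck^{2d}\lambda+C\sqrt{k\ell}\,\|x-\wh x\|,
\]
which gives $\|x-\wh x\|\le Ck^d\sqrt\lambda$. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:index}}
Fix an even $C^\infty$ function $g_0:\R\to[0,1]$ that vanishes outside $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Let $0<h\le1/4$. The $1$-periodic extension of
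\[
v\mapsto c_0h^{\beta-1/2}g_0\big((v-v_0)/h\big)
\]
satisfies the Sobolev constraint if $c_0=c_0(\beta)$ is small enough. For integer $\beta$ this follows by differentiation, and for other $\beta$ by H\"older's inequality on the Fourier coefficients.

Take $\theta=\one/(2d)$, so that the index $\one^Tt/(4dn)$ ranges over $[-1/4,1/4]$. For $0\le u_0\le dn$ we obtain a member of $\mathcal I_\beta$ given on $V$ by
\begin{equation}\label{eq:ridge}
x_t=c_0h^{\beta-1/2}g_0\Big(\frac{\one^Tt-u_0}H\Big),\qquad H=4dnh.
\end{equation}

Let $u_0=dn$ and $h=N^{-(1+3\epsilon')/(2\beta+2d-1)}$. Since $2\beta+2d-1>d$, we can choose $0<\epsilon'\le\epsilon/4$ so that $N^{8\epsilon'}\le H\le n$ for large $n$. Lemma~\ref{lem:corner} gives
\[
\|x\|_{V,1}\le CNh^{\beta+d-1/2}=CN^{1/2-3\epsilon'/2},\qquad N^{-1}\|x\|^2\ge ch^{2\beta+d-1}\ge cN^{-\frac{2\beta+d-1}{2\beta+2d-1}-3\epsilon'}.
\]
Thus~\eqref{eq:cond} holds with $\epsilon'$ for large $n$, and Theorem~\ref{th:blind} gives the claim. \hfill$\square$

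\subsection{Proof of Theorem~\ref{th:short}}
\paragraph{$1^o$. The signal.}
Take~\eqref{eq:ridge} with $u_0=dn/2$ and $h=(\sigma^2/N)^{1/(2\beta+d)}$. Then $H\to\infty$ and $H/n\to0$. The number of $t\in W$ with $|\one^Tt-u_0|\le H/2$ is of order $Nh$, and the same is true with $H$ in place of $H/2$. Hence $\|x\|^2$ is of order $c_0^2Nh^{2\beta}$. It suffices to bound the squared loss from below by $\|x\|^2/4$.

We count the loss only on
\[
U=\{t\in W:\one^Tt\le u_0+H\}.
\]
This set contains the support of $x$ in $W$, as well as the box $U_0=\{0,\dots,\lfloor n/2\rfloor\}^d$. On $U$, write $\varphi*y=X\varphi+\sigma Z\varphi$, where $X_{t\tau}=x_{t-\tau}$ and $Z_{t\tau}=\zeta_{t-\tau}$.

All coordinates of $\tau$ are nonnegative, so $X_{t\tau}\ne0$ forces $|\one^Tt-u_0|\le H$ and $\one^T\tau\le2H$. Therefore
\[
\|X\|_F^2\le c_0^2h^{2\beta-1}\cdot CNh\cdot CH^d\le Cc_0^2\sigma^2N.
\]
Decreasing $c_0$ if necessary, we obtain
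\begin{equation}\label{eq:X}
\|X\|\le\tfrac12\sigma\sqrt{|U_0|}.
\end{equation}

\paragraph{$2^o$. Nonrandom filters.}
The expected squared loss on $U$ equals $\|x-X\varphi\|_2^2+2\sigma^2|U|\,\|\varphi\|_2^2$. By~\eqref{eq:X}, this is at least $\|x-X\varphi\|_2^2+\|X\varphi\|_2^2\ge\|x\|^2/2$. This proves the second part of the theorem.

\paragraph{$3^o$. The noise matrix for short filters.}
Restrict the columns to $W_m=\{0,\dots,m\}^d$, and let $N_m=|W_m|\le CN\ell^{-4d}$. Let $Z_0$ consist of the rows of $Z$ indexed by $U_0$. In this step, $\chi_j$ and $\omega$ are defined with $m$ in place of $n$.

We have $\langle Z_0\chi_j,Z_0\chi_q\rangle=\zeta^HM\zeta$, where
\[
M_{uv}=\sum_{t\in U_0\cap(u+W_m)\cap(v+W_m)}\overline{\chi_j(t-u)}\,\chi_q(t-v).
\]
The sum runs over a box, so $|M_{uv}|\le\omega(j-q)$ by~\eqref{eq:geom}. At most $CNN_m$ entries of $M$ are nonzero. Its trace is $|U_0|$ if $j=q$ and zero otherwise. Apply~\eqref{eq:quad} to every pair $(j,q)$, and bound the norm of a Hermitian matrix by its largest absolute row sum. With probability at least $1-C/N$,
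\[
\big\|Z_0^HZ_0-2|U_0|I\big\|\le C\ell^{d+1}\sqrt{NN_m}\le C\ell^{1-d}N\le|U_0|,
\]
where the last step uses $d\ge2$. Hence $\|Z\varphi\|_2^2\ge|U_0|\,\|\varphi\|_2^2$ for all $\varphi$ supported on $W_m$.

\paragraph{$4^o$. Conclusion.}
By~\eqref{eq:lin}, $\|Z^Hx\|_2^2\le4\ell N_m\|x\|^2$ with probability at least $1-1/N$. Combining this with step $3^o$ and~\eqref{eq:X}, we find that for all $\varphi$ supported on $W_m$,
\[
|\langle x,Z\varphi\rangle|\le\tfrac12\|x\|\,\|Z\varphi\|_2,\qquad\|X\varphi\|_2\le\tfrac12\sigma\|Z\varphi\|_2.
\]
Put $a=\|x\|$ and $b=\sigma\|Z\varphi\|_2$. Since $a^2-ab+b^2\ge(a+b)^2/4$,
\[
\|x-\varphi*y\|_{n,2}\ge\|x-\sigma Z\varphi\|_2-\|X\varphi\|_2\ge\frac{a+b}2-\frac b2=\frac{\|x\|}2.\qquad\square
\]

\end{document}
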